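# How Many Epochs Does Mini-Batch Kernel Matrix Transfer Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similarity-based distillation asks a student to reproduce the $n\times n$ kernel matrix of a teacher, but it usually compares the two matrices only inside mini-batches. Visiting every pair with batches of size $r$ takes about $n/r$ epochs, which led Qian, Li and Hu to use landmark points instead. We determine how much $T$ epochs of mini-batches can guarantee, in the worst case over features of arbitrary width in the unit ball. For random reshuffling and sufficiently large $n$, the root-mean-square error left after matching every batch has order $1/T+1/\sqrt{Tr}$, up to powers of $\log T$. Thus batches larger than the number of epochs give at most a polylogarithmic gain. The lower bound needs $n\gg(Tr)^4$. The upper bound also covers inexact matching, but needs $n\ge\exp(CrT^2\log T)$. We then show that designed batches can be exponentially better. For even $T\ge4$ and exact matching, the infimum of the error over all schedules is exactly $2^{1-T/2}$, when the batch size may be any constant and $n$ grows. Explicit schedules approach this value.

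## 1 Introduction

Compact neural networks are often trained with the help of larger ones, a procedure known as knowledge distillation [12]. One family of methods trains the student to reproduce the similarities that the teacher assigns to pairs of examples [15, 16, 20]. The target is the full $n\times n$ kernel matrix, while one iteration sees only an $r\times r$ block of it.

Qian, Li and Hu [17] argue that this is inefficient, since about $n/r$ epochs pass before all pairs are visited. Their method, KDA, compares each example with a few landmark points and bounds the full error using $O(n)$ similarities. Counting pairs, however, does not show how much the mini-batch loss misses. Both matrices are positive semidefinite, so visited entries constrain the others. On the other hand, the entries of a batch are dependent, and the student is fitted to them.

In this work, we ask how far a student can be from its teacher if the two agree on every batch of $T$ epochs. Features lie in the unit ball and have arbitrary width. The question concerns what the loss guarantees, whichever optimizer is used. Our contributions are as follows.

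- For random reshuffling and $n\gg(Tr)^4$, we give one teacher for which, with high probability, some student matches every batch and has error $\Omega(1/T+\sqrt{\log T/(Tr)})$. No batch size in this range removes the first term.
- For $n\ge\exp(CrT^2\log T)$, we prove that this is tight within a factor $O(\log^4T)$, simultaneously for all teachers and students. As $n\to\infty$, error $\varepsilon$ therefore takes $\widetilde\Theta(1/\varepsilon+1/(r\varepsilon^2))$ epochs.
- Every schedule with $Tr\le n/2$ needs $2\log_2(1/\varepsilon)$ epochs. Under exact matching, an explicit schedule needs only $O(1)$ more. It has batch size $\exp(O(\log^3(1/\varepsilon)))$ and exists for infinitely many $n$.

## 2 Related Work

### 2.1 Knowledge distillation

For a student fixed in advance, the mini-batch similarity loss is an unbiased estimate of the full loss [21]. This does not control a student fitted to the batches. One epoch is known to be insufficient, because each batch can be rotated separately [22]. For the contrastive loss, Cho et al. [5] study when the mini-batch and full-batch minimizers coincide. Our question is the size of the error as a function of $T$ and $r$.

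### 2.2 Matrix completion

The closest results concern matrices of bounded max-norm, which include differences of bounded kernels. Foygel and Srebro [10] obtain mean squared error $O(\log^3m/m)$ from $nm$ uniformly sampled entries. Our Theorem 1 shows that this rate fails for large batches.

For dependent entries, Heiman, Schechtman and Shraibman [11] bound the mean squared error by the normalized second eigenvalue of the sampling graph; see also [4]. For a mini-batch schedule on a large data set, this eigenvalue has order at least $1/T+1/\sqrt{Tr}$. Their method therefore gives root-mean-square error no better than $T^{-1/2}+(Tr)^{-1/4}$. Theorem 2 squares this rate, up to logarithms. For constant $r$, it has two more logarithms than the bound of [10].

### 2.3 Proof techniques

Lemma 1 is a noisy-label form of the first-moment entropy inequalities for random regular graphs [3]. Lemmas 2 and 3 use the symmetry of posterior sampling, familiar from [18], and a decay of information in the spirit of broadcasting on trees [9]. Our schedule is a variant of the coset complexes of Kaufman and Oppenheim [13]. Its mixing estimate uses the angle method of [8] and is essentially known from Alev and Parzanchevski [1]; we include a short proof. The certificate that turns mixing into a transfer bound is modelled on the multiplicativity of the max-norm under tensor products [14].

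## 3 Mini-Batch Kernel Matrix Transfer

Let $\mathbf x^i_{\mathcal S}$ and $\mathbf x^i_{\mathcal T}$ be the student and teacher features of example $i$. They have norm at most $1$, and their Gram matrices are $K_{\mathcal S}$ and $K_{\mathcal T}$. This covers every positive semidefinite similarity with diagonal at most $1$, including the cosine and RBF kernels. The difference factors as

$$M=K_{\mathcal S}-K_{\mathcal T},\qquad M_{ij}=2\langle\mathbf a_i,\mathbf b_j\rangle,\tag{1}$$

where $\mathbf a_i=(\mathbf x^i_{\mathcal S},\mathbf x^i_{\mathcal T})/\sqrt2$ and $\mathbf b_j=(\mathbf x^j_{\mathcal S},-\mathbf x^j_{\mathcal T})/\sqrt2$ lie in the unit ball.

Let $T,r\ge2$ and $r\mid n$. A *schedule* $\Pi=(\Pi_1,\dots,\Pi_T)$ consists of $T$ partitions of the examples into batches of size $r$. Under *random reshuffling*, the partitions are independent and uniform. Two distinct examples *meet* if they share a batch. The full loss and the batch loss are

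$$\Delta^2=\frac{\|M\|_F^2}{n^2},\qquad \delta^2=\frac1{Tn(r-1)}\sum_{t=1}^T\sum_{B\in\Pi_t}\ \sum_{i,j\in B,\ i\ne j}M_{ij}^2 .$$

A student *matches* the teacher if $M$ vanishes on $B\times B$ for every batch $B$. Let $\operatorname{err}(\Pi)$ be the supremum of $\Delta$ over all teachers and matching students.

We write $J$ for the all-ones matrix and $c,C$ for positive absolute constants that may change between lines. Logarithms are natural unless a base is shown.

### 3.1 Lower Bound for Random Reshuffling

A student can hide error in two ways. It can shrink all unvisited similarities slightly, or it can merge examples that never meet.

**Theorem 1.** *Let $K_{\mathcal T}=(I+J)/2$. Under random reshuffling, with probability at least $1-C(Tr)^4/n$, there is a matching student with unit-norm features and*

$$\Delta\ge c\left(\frac1T+\sqrt{\frac{\log T}{Tr}}\right).$$

*Proof.* We may assume $n\ge C(Tr)^4$. It suffices to give one student for each term.

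*Shrinking.* Let $A_{ij}=1$ if $i=j$ or if $i$ and $j$ meet, and let $A_{ij}=0$ otherwise. Let $J_t\succeq0$ have an all-ones block on each batch of epoch $t$ and zeros elsewhere. Then

$$A=\sum_tJ_t-(T-1)I-N,$$

where $N_{ij}$ counts the meetings of $i$ and $j$ after their first, and $N_{ii}=0$.

Reveal the batch-mates of a fixed example one at a time. Each repeats an earlier one with conditional probability at most $2Tr/n$. Two repeats thus occur with probability at most $2(Tr)^4/n^2$. So with probability at least $1-2(Tr)^4/n$, all row sums of $N$ are at most $1$, and $A\succeq-TI$. Then

$$K_{\mathcal S}=\tfrac12\left(I+\left(1-\tfrac1T\right)J+\tfrac1TA\right)$$

is positive semidefinite with unit diagonal. It equals $K_{\mathcal T}$ where $A_{ij}=1$, and differs from it by $1/(2T)$ on at least $n^2/2$ entries. Hence $\Delta\ge1/(3T)$.

*Merging.* Call an example bad if it belongs to a triple whose three pairs meet in three different epochs. The expected number of such triples is at most $\binom n3T^3(r/n)^3$. With probability at least $1-(Tr)^3/n$, at most $n/2$ examples are bad.

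The meeting graph on the other examples has degree at most $d=T(r-1)$, and each of its triangles lies inside a batch. Each neighborhood therefore spans at most $T\binom{r-1}2\le d^2/T$ edges. Alon, Krivelevich and Sudakov [2] prove that a graph of degree at most $d$ whose neighborhoods span at most $d^2/f$ edges, with $2\le f\le d^2$, has chromatic number $O(d/\log f)$. So we can color this graph properly with $\chi\le CTr/\log T$ colors.

Give each bad example its own color. Let $K_{\rm col}$ be the indicator matrix of equal colors, and put $K_{\mathcal S}=(K_{\rm col}+J)/2$. This student matches the teacher. It has error $1/2$ on at least $n^2/(4\chi)-n\ge n^2/(8\chi)$ entries, so $\Delta^2\ge1/(32\chi)$. ∎

### 3.2 Upper Bound for Random Reshuffling

The next theorem shows that, up to logarithms, no student hides more error than these two.

**Theorem 2.** *Let $n\ge\exp(CrT^2\log T)$. Under random reshuffling, with probability at least $1-1/n$, all teachers and students with features in the unit ball satisfy*

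$$\Delta^2\le C\left(\delta^2+\frac{\log^8T}{T^2}+\frac{\log^5T}{Tr}\right).$$

The difficulty is that a batch has $r^2$ entries but only $r$ random choices, which is too few for a direct union bound over features. Instead, we resample the features repeatedly. Each round halves our bound on the information they retain about the original features, and barely increases a truncated batch loss. After $O(\log T)$ rounds, the features in a batch are almost independent, and their loss controls the full loss.

Since $\Delta\le2$, we may assume that $T$ exceeds an absolute constant. Fix

$$D=T^2,\quad L=\lceil50\log T\rceil,\quad\epsilon=1/L,\quad Q=\lfloor T/8\rfloor,\quad k=\lceil\min(r,T)/4\rceil,\quad\eta=T^{-30}.$$

Let $\mathcal N$ be a $1/T$-net of the unit ball of $\mathbb R^D$ with at most $(3T)^D$ points, all in the ball. The *labels* form the set $\mathcal A=\mathcal N\times\mathcal N$. Its size $a$ satisfies $\log a\le2T^2\log(3T)\le T^3$.

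Write $\mathrm I(\cdot\,;\cdot)$ for mutual information. For an exchangeable $Z=(Z_1,\dots,Z_r)\in\mathcal A^r$ with marginal $\mu$, the total correlation is

$$\operatorname{TC}(Z)=\operatorname{KL}(\operatorname{law}(Z)\,\|\,\mu^{\otimes r})=\sum_{j=2}^r\mathrm I(Z_j;Z_1,\dots,Z_{j-1}).$$

We call $Z$ *typical* if the following holds for every channel (Markov kernel) on $\mathcal A$. When the channel is applied independently to the coordinates of $Z$, the output $Z'$ satisfies

$$\operatorname{TC}(Z')\le\frac rT\big(\mathrm I(Z_1;Z_1')+\eta\big).\tag{2}$$

For a labeling $z\in\mathcal A^n$, let $\mu_z$ be its empirical distribution. Let $P_z$ be the law of the labels of a uniformly random batch of $\Pi$, listed in uniformly random order. This law is exchangeable with marginal $\mu_z$.

**Lemma 1.** *Under the assumptions of Theorem 2, with probability at least $1-1/n$, $P_z$ is typical for every $z\in\mathcal A^n$.*

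*Proof.* Fix $w\in\mathcal A^n$. Generate epoch $t$ by permuting $w$ uniformly and cutting it into $n/r$ blocks. Let $\hat P_t$ be the empirical distribution of these blocks.

We use the method of types [6]. The permuted sequence is an i.i.d. sequence from $\mu_w$ conditioned on having type $\mu_w$, an event of probability at least $(n+1)^{-a}$. Without conditioning, $\hat P_t=P$ has probability at most $\exp(-\frac nr\operatorname{KL}(P\|\mu_w^{\otimes r}))$. There are at most $(n+1)^{a^r}$ values of $P$, so

$$\mathbb E\exp\left(\tfrac nr\operatorname{KL}(\hat P_t\|\mu_w^{\otimes r})\right)\le(n+1)^{2a^r}.$$

The law $P_w$ is the average of the $\hat P_t$ over epochs and coordinate permutations. Put $F(w)=\frac{nT}r\operatorname{TC}(P_w)$. Convexity of KL and independence of the epochs give $\mathbb Ee^{F(w)}\le(n+1)^{2Ta^r}$.

We have $\sum_w\mu_w^{\otimes n}(w)\le(n+1)^a$, and $\nu^{\otimes n}(w)\le\mu_w^{\otimes n}(w)$ for every distribution $\nu$. By Markov's inequality, with probability at least $1-1/n$,

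$$\sum_w\nu^{\otimes n}(w)e^{F(w)}\le\sum_w\mu_w^{\otimes n}(w)e^{F(w)}\le(n+1)^{3Ta^r}\quad\text{for all }\nu.$$

Fix such a schedule, a labeling $z$ and a channel. Obtain a random $w$ by applying the channel independently to every $z_i$. If $Z\sim P_z$, then $Z'$ has law $\mathbb E_wP_w$ and marginal $\nu=\mathbb E_w\mu_w$. The divergence of the law of $w$ from $\nu^{\otimes n}$ is $n\,\mathrm I(Z_1;Z_1')$. The Donsker–Varadhan inequality [7] therefore gives

$$\mathbb E_wF(w)\le n\,\mathrm I(Z_1;Z_1')+3Ta^r\log(n+1).$$

By convexity,

$$\operatorname{TC}(Z')\le\mathbb E_w\operatorname{KL}(P_w\|\nu^{\otimes r})=\mathbb E_w\operatorname{TC}(P_w)+r\,\mathbb E_w\operatorname{KL}(\mu_w\|\nu).$$

Since $\operatorname{KL}\le\chi^2$, the last expectation is at most $\sum_{b:\nu(b)>0}\operatorname{Var}(\mu_w(b))/\nu(b)\le a/n$. Thus (2) holds with $4Ta^r\log(n+1)/n$ in place of $\eta$. This is at most $\eta$ by the assumption on $n$. ∎

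We now define the resampling step. Let $(Y,\theta)$ be finite-valued, with $Y\in\mathcal A$. Given $Y$, draw $\theta_1,\dots,\theta_Q$ independently from the conditional law of $\theta$. Then draw $\hat Y$ from the conditional law of $Y$ given $\theta_1,\dots,\theta_Q$. We call $Y\mapsto\hat Y$ the *resampling channel*. It uses fresh randomness, so $\hat Y$ and $\theta$ are independent given $Y$.

**Lemma 2.** *The output $\hat Y$ has the law of $Y$, and $\mathrm I(Y;\hat Y)\le Q\,\mathrm I(Y;\theta)$. Let $0\preceq G(\theta)\preceq I$ be a $D\times D$ matrix. For any map from $\mathcal A$ to the unit ball of $\mathbb R^D$, with values $\mathbf q$ at $Y$ and $\hat{\mathbf q}$ at $\hat Y$,*

$$\mathbb E\,\hat{\mathbf q}^\top G(\theta)\hat{\mathbf q}\le(1+\epsilon)\,\mathbb E\,\mathbf q^\top G(\theta)\mathbf q+\xi_{\mathbf q},\qquad\xi_{\mathbf q}=\frac{32L^2}T\,\mathbb E\|\mathbf q\|^2+T^{-12}.$$

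*Proof.* By construction, $(\hat Y,\theta_1,\dots,\theta_Q)$ has the same law as $(Y,\theta_1,\dots,\theta_Q)$. The information bound follows from data processing and the conditional independence of the $\theta_s$.

Condition on $Y$. Put $A=\mathbb E[G(\theta)\mid Y]$ and $\hat A=\frac1Q\sum_sG(\theta_s)$. For a fixed symmetric $H$ and independent random symmetric $X_s$, the Lieb–Tropp inequality [19] states that

$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_sX_s\Big)\le\operatorname{tr}\exp\Big(H+\sum_s\log\mathbb Ee^{X_s}\Big).$$

Take $X_s=-\epsilon G(\theta_s)$ and $H=\frac{\epsilon Q}{1+\epsilon}A$. Since $\log\mathbb Ee^{X_s}\preceq-(1-e^{-\epsilon})A\preceq-\frac\epsilon{1+\epsilon}A$, the right side is at most $D$. By Markov's inequality, except with probability $T^{-12}$,

$$A-(1+\epsilon)\hat A\preceq\frac{2\log(DT^{12})}{\epsilon Q}I\preceq\frac{32L^2}TI.$$

This holds in all directions at once, including the direction of $\hat{\mathbf q}$. Removing the conditioning, we get

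$$\mathbb E\,\hat{\mathbf q}^\top G(\theta)\hat{\mathbf q}=\mathbb E\,\hat{\mathbf q}^\top A\hat{\mathbf q}\le(1+\epsilon)\,\mathbb E\,\hat{\mathbf q}^\top\hat A\hat{\mathbf q}+\xi_{\mathbf q}.$$

By the equality of laws above, $\mathbb E\,\hat{\mathbf q}^\top\hat A\hat{\mathbf q}=\mathbb E\,\mathbf q^\top\hat A\mathbf q=\mathbb E\,\mathbf q^\top G(\theta)\mathbf q$. ∎

From now on, $Z$ is typical with marginal $\mu$, and $Z^\circ\sim\mu^{\otimes r}$. For maps $\mathbf p,\mathbf q:\mathcal A\to\mathbb R^D$, define

$$\Gamma(\mathbf p,\mathbf q)=\mathbb E\langle\mathbf p(Z^\circ_1),\mathbf q(Z^\circ_2)\rangle^2,\qquad\Lambda(\mathbf p,\mathbf q)=\mathbb E\langle\mathbf p(Z_1),\mathbf q(Z_2)\rangle^2.$$

These correspond to the full loss and the batch loss. We first compare them when the features have no dominant direction.

**Lemma 3.** *Suppose that $\|\mathbf p\|^2,\|\mathbf q\|^2\le\epsilon$ everywhere, and that $\mathbb E_\mu\mathbf p\mathbf p^\top$ and $\mathbb E_\mu\mathbf q\mathbf q^\top$ are both $\preceq I/(4k)$. Then*

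$$\Gamma(\mathbf p,\mathbf q)\le C\Lambda(\mathbf p,\mathbf q)+\frac{CL^3}{kT}\big(\mathbb E_\mu\|\mathbf p\|^2+\mathbb E_\mu\|\mathbf q\|^2\big)+CT^{-10}.$$

*Proof.* Put $g(X)=I-(I+X)^{-1}$. For $y\in\mathcal A^r$, define the truncated loss

$$\Psi(y)=\operatorname{tr}\big(g(U)g(V)\big),\qquad U=\sum_{i=1}^k\mathbf p(y_i)\mathbf p(y_i)^\top,\quad V=\sum_{j=k+1}^{2k}\mathbf q(y_j)\mathbf q(y_j)^\top.$$

Here $2k\le r$. We have $0\le\Psi\le\min(k,\operatorname{tr}UV)$, so $\mathbb E\Psi(Z)\le k^2\Lambda(\mathbf p,\mathbf q)$.

Let $Z^0=Z$. Take the resampling channel of the pair $(Z^l_1,(Z^l_2,\dots,Z^l_{2k}))$, and apply it independently to all coordinates of $Z^l$ to obtain $Z^{l+1}$. Every $Z^l$ is exchangeable with marginal $\mu$.

*Step 1: the labels become independent.* Put $h_l=\mathrm I(Z^0_1;Z^l_1)$ and $m_l=\mathrm I(Z^l_1;Z^l_2,\dots,Z^l_{2k})$. By exchangeability, the last $r-2k+1\ge r/4$ terms in the sum for $\operatorname{TC}(Z^l)$ are at least $m_l$, and the terms with $j\le2k$ are at most $m_l$. Apply (2) to the composition of the first $l$ channels, and then use data processing and Lemma 2. This gives

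$$m_l\le\frac4T(h_l+\eta),\qquad h_{l+1}\le Qm_l\le\frac12(h_l+\eta).$$

Since $h_0\le T^3$, we get $h_L\le2^{-L}T^3+\eta\le2\eta$. The first $2k$ coordinates of $Z^L$ thus have total correlation at most $2km_L\le24\eta$. By Pinsker's inequality,

$$\mathbb E\Psi(Z^\circ)\le\mathbb E\Psi(Z^L)+CT^{-14}.\tag{3}$$

*Step 2: the loss grows slowly.* We pass from $Z^l$ to $Z^{l+1}$ in two halves. First replace the vectors $\mathbf q_j=\mathbf q(Z^l_j)$ in $V$ by $\hat{\mathbf q}_j=\mathbf q(Z^{l+1}_j)$, keeping $U$ fixed. Call the new values $\hat V$ and $\hat\Psi$.

Put $R=(I+V)^{-1}$ and $N=Rg(U)R$. Operator convexity of the inverse gives $g(\hat V)\preceq g(V)+R(\hat V-V)R$. Also $RVR\preceq g(V)$. Hence

$$\hat\Psi\le\Psi+\sum_j\big(\hat{\mathbf q}_j^\top N\hat{\mathbf q}_j-\mathbf q_j^\top N\mathbf q_j\big),\qquad\sum_j\mathbf q_j^\top N\mathbf q_j\le\Psi.\tag{4}$$

To apply Lemma 2, we must remove the dependence of $N$ on the $j$-th label. Put

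$$R_j=(I+V-\mathbf q_j\mathbf q_j^\top)^{-1},\qquad G_j=R_jg(U)R_j,\qquad s_j=\mathbf q_j^\top R_j\mathbf q_j\in[0,\epsilon].$$

Then $0\preceq G_j\preceq I$. The Sherman–Morrison formula gives $R\mathbf q_j=R_j\mathbf q_j/(1+s_j)$ and $R\hat{\mathbf q}_j=R_j(\hat{\mathbf q}_j-t_j\mathbf q_j)$, where $t_j=\mathbf q_j^\top R_j\hat{\mathbf q}_j/(1+s_j)$ satisfies $|t_j|\le\epsilon$. Therefore

$$\mathbf q_j^\top G_j\mathbf q_j\le(1+\epsilon)^2\mathbf q_j^\top N\mathbf q_j,\qquad\hat{\mathbf q}_j^\top N\hat{\mathbf q}_j\le(1+\epsilon)\big(\hat{\mathbf q}_j^\top G_j\hat{\mathbf q}_j+\epsilon\,\mathbf q_j^\top G_j\mathbf q_j\big).$$

The matrix $G_j$ is a function of the other $2k-1$ labels, so Lemma 2 applies by exchangeability. Since $(1+\epsilon)^3(1+2\epsilon)\le e^{5\epsilon}$, we obtain

$$\mathbb E\,\hat{\mathbf q}_j^\top N\hat{\mathbf q}_j\le e^{5\epsilon}\,\mathbb E\,\mathbf q_j^\top N\mathbf q_j+2\xi_{\mathbf q}.$$

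With (4), this gives $\mathbb E\hat\Psi\le e^{5\epsilon}\mathbb E\Psi+2k\xi_{\mathbf q}$.

In the second half, replace the vectors in $U$, keeping $\hat V$ fixed. The corresponding matrix $G_i$ now also depends on the randomness used to produce $\hat V$. Given $Z^l$, that randomness is independent of $Z_i^{l+1}$. We may thus replace $G_i$ by $\mathbb E[G_i\mid Z^l]$, which is a function of the other $2k-1$ labels. The same bound follows with $\xi_{\mathbf p}$.

After $2L$ such halves,

$$\mathbb E\Psi(Z^L)\le e^{10}\big(k^2\Lambda(\mathbf p,\mathbf q)+2kL(\xi_{\mathbf p}+\xi_{\mathbf q})\big).\tag{5}$$

*Step 3: independent labels have a large loss.* For $Z^\circ$, put $\bar U=\mathbb EU\preceq I/4$. We have $g(U)\succeq U-U^2$ and $\mathbb EU^2\preceq\epsilon\bar U+\bar U^2\preceq\bar U/2$. Thus $\mathbb Eg(U)\succeq\bar U/2$, and likewise for $V$. As $U$ and $V$ are independent,

$$\mathbb E\Psi(Z^\circ)\ge\tfrac14\operatorname{tr}(\bar U\bar V)=\tfrac14k^2\,\Gamma(\mathbf p,\mathbf q).$$

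Combining this with (3) and (5) proves the lemma. ∎

General features may have dominant directions. We remove them by a change of metric that preserves inner products.

**Lemma 4.** *For all maps $\mathbf u,\mathbf v$ from $\mathcal A$ to the unit ball of $\mathbb R^D$,*

$$\Gamma(\mathbf u,\mathbf v)\le C\left(\Lambda(\mathbf u,\mathbf v)+\frac{L^5}{kT}+\frac{L^8}{T^2}\right).$$

*Proof.* Write $\Gamma$ and $\Lambda$ for the two losses. Let $\tau_0\in[L/k,T]$, and assume first that $\Gamma\le\tau_0^2$.

The row energy $\alpha(y)=\mathbb E_{y'\sim\mu}\langle\mathbf u(y),\mathbf v(y')\rangle^2$ lies in $[0,1]$ and has mean $\Gamma$. Partition $\mathcal A$ into $A_{\tau_0}=\{\alpha\le\tau_0\}$ and the sets $A_\sigma=\{\sigma/2<\alpha\le\sigma\}$ for $\sigma=2\tau_0,4\tau_0,\dots$. Define sets $B_\tau$ from the column energies in the same way. Each partition has at most $L$ nonempty parts, whose indices are at most $T$. Moreover,

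$$\sum_\sigma\sigma\mu(A_\sigma)\le\tau_0+2\Gamma,\qquad\sum_\tau\tau\mu(B_\tau)\le\tau_0+2\Gamma.\tag{6}$$

Fix two nonempty parts. Put $\mathbf u'=\mathbf u1_{A_\sigma}$ and $\mathbf v'=\mathbf v1_{B_\tau}$, with second moments $X=\mathbb E_\mu\mathbf u'\mathbf u'^\top$ and $Y=\mathbb E_\mu\mathbf v'\mathbf v'^\top$. Then

$$\mathbf u'^\top Y\mathbf u'\le\sigma,\qquad\mathbf v'^\top X\mathbf v'\le\tau,\qquad\operatorname{tr}XY\le\Gamma\le\sigma\tau.$$

Define

$$H=\frac X\tau+\Big(I+\frac Y\sigma\Big)^{-1},\qquad\mathbf p=\frac{H^{-1/2}\mathbf u'}{\sqrt{8k\tau}},\qquad\mathbf q=\frac{H^{1/2}\mathbf v'}{\sqrt{8k\sigma}}.$$

From $H^{-1}\preceq I+Y/\sigma$ and $H\preceq I+X/\tau$, we get

$$\|\mathbf p\|^2\le\frac{1_{A_\sigma}}{4k\tau}\le\epsilon,\qquad\|\mathbf q\|^2\le\frac{1_{B_\tau}}{4k\sigma}\le\epsilon.$$

Furthermore, $H^{-1/2}XH^{-1/2}\preceq\tau I$, and

$$\|H^{1/2}YH^{1/2}\|=\|Y^{1/2}HY^{1/2}\|\le\operatorname{tr}(XY)/\tau+\sigma\le2\sigma.$$

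So Lemma 3 applies. Multiplying its conclusion by $64k^2\sigma\tau$ gives

$$\Gamma(\mathbf u',\mathbf v')\le C\Lambda(\mathbf u',\mathbf v')+\frac{CL^3}T\big(\sigma\mu(A_\sigma)+\tau\mu(B_\tau)\big)+CT^{-6}.$$

Sum over all pairs of parts, using (6) and $\tau_0\ge1/T$. For an absolute constant $C_0$ that does not depend on $\tau_0$,

$$\Gamma\le C_0\Lambda+\frac{C_0L^4}T(\tau_0+\Gamma)\qquad\text{whenever }\Gamma\le\tau_0^2.\tag{7}$$

Now set $\kappa=4C_0L^4/T$ and $\tau_0=L/k+\kappa$, which is at most $T$ for large $T$. If $\Gamma\le\kappa\tau_0$, we are done. Otherwise, scale $\mathbf u$ down until $\Gamma=\kappa\tau_0\le\tau_0^2$. Since $\kappa\le1$ for large $T$, (7) gives $\Gamma\le C_0\Lambda+\Gamma/2$. The resulting inequality $\Gamma\le2C_0\Lambda$ is invariant under scaling, so it also holds for the original $\mathbf u$. ∎

*Proof of Theorem 2.* Fix a schedule for which Lemma 1 holds, and any teacher and student. Let $\Phi$ have $D$ rows and independent $N(0,1/D)$ entries. For $\mathbf a,\mathbf b$ in the unit ball,

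$$\mathbb E\big(\langle\Phi\mathbf a,\Phi\mathbf b\rangle-\langle\mathbf a,\mathbf b\rangle\big)^2\le2/D.$$

Projecting $\Phi\mathbf a$ and $\Phi\mathbf b$ onto the unit ball changes their inner product by at most $|\|\Phi\mathbf a\|^2-\|\mathbf a\|^2|+|\|\Phi\mathbf b\|^2-\|\mathbf b\|^2|$. Rounding both to $\mathcal N$ changes it by at most $2/T$ more.

Apply these operations to the vectors in (1). Each inner product changes by $O(T^{-2})$ in mean square. Hence some $\Phi$ has average squared error $O(T^{-2})$ both over all pairs and over the pairs in batches.

Let $z_i\in\mathcal A$ be the rounded version of $(\mathbf a_i,\mathbf b_i)$, and let $\mathbf u,\mathbf v$ be the two coordinate maps of $\mathcal A$. For the typical law $P_z$,

$$\Delta^2\le8\,\Gamma(\mathbf u,\mathbf v)+CT^{-2},\qquad\Lambda(\mathbf u,\mathbf v)\le\delta^2+CT^{-2}.$$

The theorem follows from Lemma 4 and $1/k\le4/r+4/T$. ∎

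**Corollary 1.** *Fix $T,r\ge2$. Under random reshuffling, with probability tending to $1$ as $n\to\infty$,*

$$c\left(\frac1T+\frac1{\sqrt{Tr}}\right)\le\operatorname{err}(\Pi)\le C\log^4T\left(\frac1T+\frac1{\sqrt{Tr}}\right).$$

The two terms cross at $r=T$. For smaller batches, the error is governed by the number $Tr$ of similarities per example. For larger batches, it is governed by the number of epochs alone.

### 3.3 Schedule Selection

The shrinking student exploits the fact that reshuffled examples rarely meet twice. This suggests designing batches with large overlaps. We first bound what any design can achieve.

**Theorem 3.** *Every schedule with even $T$ satisfies $\operatorname{err}(\Pi)^2\ge2^{2-T}(1-Tr/n)$. For odd $T$, half of this bound holds.*

*Proof.* Let $T$ be even. Give each batch of each epoch an independent uniform angle, and let $\phi_i^t$ be the angle of the batch containing $i$ in epoch $t$. Put

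$$M_{ij}=2\prod_{t=1}^T\sin(\phi_i^t-\phi_j^t).$$

This matrix vanishes on every batch. If $i\ne j$ never meet, then $\mathbb EM_{ij}^2=2^{2-T}$. So some choice of angles has $\|M\|_F^2/n^2\ge2^{2-T}(1-Tr/n)$.

It remains to realize $M$. Consider the matrices $(K-K')/2$, where $K$ and $K'$ are Gram matrices of unit vectors. By the Schur product theorem, this class is closed under entrywise products, because

$$\frac{K_1-K_1'}2\circ\frac{K_2-K_2'}2=\frac12\left(\frac{K_1\circ K_2+K_1'\circ K_2'}2-\frac{K_1\circ K_2'+K_1'\circ K_2}2\right).$$

The identity $\sin x\sin y=\frac12(\cos(x-y)-\cos(x+y))$ shows that the class contains the product of any two sine factors. It therefore contains $M/2$, as required.

For odd $T$, repeat one epoch with fresh angles. This creates no new meeting pairs. ∎

The constant in Theorem 3 is approached by the following schedule. Write $e_{ij}(b)$ for the $T\times T$ identity matrix with an extra entry $b$ at position $(i,j)$.

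> **Algorithm 1: Coset schedule**
>
> **Input:** $T\ge3$, a prime $p$, and a nonzero $x$ generating the field $\mathbb F_{p^m}$ over $\mathbb F_p$.
>
> 1. Put $H_t=\{e_{t,t+1}(b):b\in\mathbb F_p\}$ for $t<T$, and $H_T=\{e_{T,1}(bx):b\in\mathbb F_p\}$.
> 2. Identify the examples with the group $\mathsf G=\langle H_1,\dots,H_T\rangle$.
> 3. In epoch $t$, use the left cosets of $\mathsf G_t=\langle H_s:s\ne t\rangle$ as batches.

**Theorem 4.** *Algorithm 1 has batch size $r=p^{T(T-1)/2}$ and $n\ge p^m$ examples, and*

$$\operatorname{err}(\Pi)^2\le2^{2-T}+12\sqrt{T^3/p}.$$

*Proof. Sizes.* The subgroups $H_t$ correspond to the edges of the cycle $1\to2\to\dots\to T\to1$, and removing one edge leaves a path. After relabeling coordinates and conjugating by a diagonal matrix, the remaining subgroups are the standard generators of the upper unitriangular group over $\mathbb F_p$. This gives the value of $r$.

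For distinct $i,j,l$, we have $[e_{ij}(b),e_{jl}(b')]=e_{il}(bb')$. Following the path from $3$ to $2$ shows that $e_{32}(x)\in\mathsf G$. So if $e_{12}(b)\in\mathsf G$, then $e_{13}(b)\in\mathsf G$, and hence $e_{12}(bx)\in\mathsf G$. Thus $\mathsf G$ contains $e_{12}(b)$ for all $b\in\mathbb F_{p^m}$.

*Mixing.* Since $\Delta\le2$, we may assume $p\ge4T^2$. Let $P_t$ be the orthogonal projection that averages a function on $\mathsf G$ over each left coset of $H_t$. Put $\bar P_t=I-P_t$.

As $T\ge3$, any two subgroups $H_s,H_t$ lie in one of the unitriangular groups above. They therefore commute or are the standard generators of a Heisenberg group of order $p^3$. In a one-dimensional representation of $\langle H_s,H_t\rangle$, the two projections are scalars. In any other irreducible representation, one subgroup acts on $\mathbb C^p$ by shifts and the other by modulations. The projections then have rank one, and the cosine between their ranges is $p^{-1/2}$.

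It follows that $\|P_sP_t-P_tP_s\|\le2p^{-1/2}$, and that every nonzero eigenvalue of $\bar P_s+\bar P_t$ is at least $1-p^{-1/2}$. The second fact gives

$$\bar P_s\bar P_t+\bar P_t\bar P_s\succeq-p^{-1/2}(\bar P_s+\bar P_t).$$

Summing over pairs shows that $\mathcal L=\sum_t\bar P_t$ satisfies $\mathcal L^2\succeq(1-Tp^{-1/2})\mathcal L\succeq\mathcal L/2$. The kernel of $\mathcal L$ consists of the constants, because the $H_t$ generate $\mathsf G$.

Let $f$ be a unit vector orthogonal to the constants. Then $f'=P_1\cdots P_Tf$ is also orthogonal to the constants. Commuting $\bar P_t$ past $P_1,\dots,P_{t-1}$ gives $\|\bar P_tf'\|\le2Tp^{-1/2}$. Hence $\frac12\|f'\|^2\le\sum_t\|\bar P_tf'\|^2\le4T^3/p$, and

$$\|P_1\cdots P_T-J/n\|\le3\sqrt{T^3/p}.\tag{8}$$

*Certificate.* By (1), $M_{ij}^2=4\langle\mathbf a_i\otimes\mathbf a_i,\mathbf b_j\otimes\mathbf b_j\rangle$. Therefore every $n\times n$ matrix $F$ satisfies

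$$\Big|\sum_{i,j}F_{ij}M_{ij}^2\Big|\le4n\|F\|.\tag{9}$$

Take $F=(2P_1-I)\cdots(2P_T-I)$. It is a product of reflections, so $\|F\|=1$. In its expansion, any term that omits some $P_t$ is supported on pairs in a common coset of $\mathsf G_t$. For a matching student, $M$ vanishes on those pairs. Only the full product survives, so

$$2^T\sum_{i,j}(P_1\cdots P_T)_{ij}M_{ij}^2\le4n.$$

By (8) and (9), this sum is at least $n\Delta^2-12n\sqrt{T^3/p}$. ∎

**Corollary 2.** *For every even $T\ge4$, with $n$ ranging over multiples of $r$,*

$$\inf_{r\ge2}\ \liminf_{n\to\infty}\ \min_\Pi\operatorname{err}(\Pi)=2^{1-T/2}.$$

For a target error $\varepsilon\le1/2$, take $T=\lceil2\log_2(1/\varepsilon)\rceil+3$ and the least prime $p\ge576T^3/\varepsilon^4$. Theorem 4 then gives $\operatorname{err}(\Pi)\le\varepsilon$ with $r=\exp(O(\log^3(1/\varepsilon)))$, for infinitely many $n$. By Theorem 3, every schedule with $Tr\le n/2$ and error at most $\varepsilon$ has $T\ge2\log_2(1/\varepsilon)$. Random reshuffling needs $\Omega(1/\varepsilon)$ epochs at every fixed batch size as $n\to\infty$.

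### 3.4 Connection to Landmark Transfer

These results make the comparison in [17] quantitative. On a sufficiently large data set, mini-batches certify any fixed accuracy with $O(n)$ similarities, so the $n/r$ epochs needed to visit all pairs are unnecessary.

Mini-batches do have a different inefficiency. When $r>T$, reshuffling loses a factor of about $\sqrt{r/T}$, up to logarithms, against the same number of uniformly sampled entries. Both of our lower bounds rely on each example appearing once per epoch. A landmark takes part in every batch, so these bounds do not apply to KDA.

## 4 Conclusions

We have studied how well agreement on mini-batches certifies agreement of full kernel matrices with bounded features. For large $n$, random reshuffling leaves worst-case error $\widetilde\Theta(1/T+1/\sqrt{Tr})$. With sufficiently large constant batches and exact matching, the best schedules approach $2^{1-T/2}$ for even $T\ge4$.

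Both upper bounds are asymptotic, and their parameters are far from those used in practice. It remains open whether Theorem 2 holds for $n$ polynomial in $T$ and $r$, and whether its logarithms can be reduced to those of Theorem 1. It is also open whether logarithmically many epochs suffice with batch size polynomial in $1/\varepsilon$.
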